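# Traps at Infinity in the Training Dynamics of Gaussian Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for one-layer Transformers usually require an initial residual that is small relative to the conditioning of the attention matrix. Song et al. (2024) proved guarantees of this kind and concluded that the Gaussian kernel is easier to train than Softmax. We ask two questions about their model: (1) Can large embedding and head dimensions replace the condition on the initialization? (2) Does the Gaussian kernel keep its advantage without that condition?

Both answers are negative, even when the tokens are orthonormal and the query, key and value matrices are all trained. For labels of both signs, we construct an open set of initializations from which Gaussian attention converges to the *positive part* of the labels. With one head and two-valued labels of positive sum, gradient flow from almost every sufficiently small initialization enters this set. From the same initialization, Softmax attention reaches zero loss. For Softmax we also replace the initialization condition by a sharp threshold that depends only on the labels.

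## 1 Introduction

Gaussian attention replaces the normalized scores of Softmax by a Gaussian function of the distance between query and key (Chen et al., 2021). Song et al. (2024) compare the two kernels on a one-layer model with $N$ sequences of $n$ tokens. Their Theorem 2 gives linear convergence of gradient descent (GD) under two hypotheses: the attention features have full row rank, and the initial residual satisfies a smallness condition. They note that the same argument covers the Gaussian kernel. They then freeze the keys and values, and obtain a convergence theorem for the Gaussian kernel and a non-optimal stationary point for Softmax.

A large embedding dimension supplies the rank hypothesis. The smallness condition is more restrictive, because it keeps the attention pattern near its initial state. One might hope to remove it for the Gaussian kernel, whose loss has no spurious local minima in our setting (Proposition 1). We prove that this is impossible. Our contributions are as follows.

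- **The initialization condition cannot be removed.** For labels of both signs, Gaussian attention has an open trapping set with positive limiting loss. This holds at every head dimension and with up to $n-1$ heads. Under Gaussian initialization of any fixed variance, the probability of reaching zero loss is exponentially small in $N$.
- **Small initialization leads into the trap.** With one head and two-valued labels, the class with the smaller total label magnitude is never learned.
- **The comparison between the kernels is reversed.** Softmax attention converges on those same data from the same initialization.

## 2 Related Work

Wu et al. (2023), Song et al. (2024) and Qin et al. (2025) prove linear convergence for shallow Transformers under quantitative conditions on the initialization. Petit et al. (2026) need no small initial loss for Softmax attention, but they take infinitely many heads and assume that the flow converges. The closest negative result is the example of Song et al. It freezes the values at a point where the Softmax output does not depend on the queries. We know of no earlier proof that fully trained, overparameterized Gaussian attention fails on a set of positive measure.

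Minima and descending paths at infinity are known for feedforward networks (Petzka and Sminchisescu, 2018; Liang et al., 2019; Josz and Li, 2023). Boursier and Flammarion (2025) prove that small initialization leads wide ReLU networks to a spurious stationary point on a three-point dataset. Our loss is analytic, and our trapped trajectories approach no stationary point.

We borrow three techniques. The limiting trajectory out of a saddle follows Li et al. (2021). The reduction of early training to a homogeneous flow is in the spirit of Kumar and Haupt (2024). Bounding singular values by a conserved imbalance follows Min et al. (2021); see Marcotte et al. (2025) for this conservation law in attention.

## 3 Notations and Problem Description

We use the model of Song et al. A sequence $X_a\in\mathbb R^{n\times D}$, $a\le N$, has a label vector in $\mathbb R^n$ and the output

$$\mathsf{MH}(M;X_a)=\sum_{h=1}^H S(W_h^Q,W_h^K;X_a)\,X_aW_h^VW_h^O .$$

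The matrices $M=(W_h^Q,W_h^K,W_h^V)_{h\le H}$, each of size $D\times d$, are trained on the squared loss. The output vectors $W_h^O\in\mathbb R^d$ are fixed, nonzero and otherwise arbitrary.

**Throughout, the $Nn$ tokens are orthonormal.** Thus $D\ge Nn$ and the data are perfectly conditioned.

For the tokens $x_1,\dots,x_n$ of one sequence, put

$$q_i^h=d^{-1/4}x_iW_h^Q,\qquad k_j^h=d^{-1/4}x_jW_h^K,\qquad v_j^h=x_jW_h^VW_h^O .$$

The two kernels are

$$\text{Gaussian: } S_{ij}=e^{-|q_i-k_j|^2/2},\qquad \text{Softmax: } S_{ij}=\frac{e^{q_i\cdot k_j}}{\sum_{j'}e^{q_i\cdot k_{j'}}}.$$

Write $y$ for the labels, $f=\sum_hS^hv^h$ for the output, $r=y-f$ and $L=\frac12|r|^2$. After rescaling time, gradient flow on $M$ moves $\theta=(q,k,v)$ by

$$\dot q=-\nabla_qL,\qquad \dot k=-\nabla_kL,\qquad \dot v^h=-\alpha_h\nabla_{v^h}L,\qquad \alpha_h=\sqrt d\,|W_h^O|^2. \tag{1}$$

GD is the Euler scheme for (1). Solutions exist for all time, since $|\theta(t)-\theta(0)|\le C\sqrt{tL(0)}$. When $H=1$ we normalize $\alpha_1=1$ by rescaling $v$, $y$ and time.

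By orthonormality, different sequences evolve independently, so we state the theorems for one sequence. The map $M\mapsto\theta$ is linear and onto, so open sets and null sets pull back to open sets and null sets.

The rank hypotheses of Song et al. hold for the Gaussian kernel at almost every point when $d\ge n$. Indeed, $\det S$ is a nonzero analytic function, and for each $i$ the vectors $q_i-k_j$ are generically independent. In particular, zero loss is attainable.

## 4 Convergence Analysis

### 4.1 Convergence to a non-optimal limit

The landscape of Gaussian attention gives no warning of failure.

**Proposition 1.** *For the Gaussian kernel with $d\ge2n$, every local minimum of $L$ has zero loss.*

Nevertheless, the dynamics have a trap.

**Theorem 1.** *Consider the Gaussian kernel with any $d\ge1$. Suppose $y$ has at least $H$ positive entries, at least one negative entry, and no zero entry. There is a nonempty open set $\mathcal T$, on which $L>\frac12\sum_{y_i<0}y_i^2$, with the following properties.*

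1. *Gradient flow started in $\mathcal T$ stays in $\mathcal T$, and*
$$\lim_{t\to\infty}f_i(t)=\max(y_i,0)\quad\text{for all } i.$$
*The distance from each negatively labelled query to the keys is $(1+o(1))\sqrt{2\log t}$.*
2. *For each starting point in $\mathcal T$ there is $c>0$ such that GD stays in $\mathcal T$ as long as its stepsizes satisfy $\eta_t\le c/\log\log(t+3)$. If this holds for all $t$ and $\sum_t\eta_t=\infty$, the output has the same limit.*

**Remark 1.** A small constant stepsize $\eta$ therefore keeps GD trapped for about $\exp(\exp(c/\eta))$ iterations or more. Changing the signs of $v$ and $y$ gives a trap with limit $\min(y,0)$. Hence for $H\le\lceil n/2\rceil$, every label vector with both signs and no zero entry has a trap.

**Remark 2.** To fit a negative label, some value must become negative. While the values are positive, a negatively labelled query repels the keys. The positively labelled queries must chase the keys, and their lag leaves a small positive residual. This residual raises the values faster than the distant negative query lowers them, so the values move away from the sign change that would fit the data.

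**Corollary 1.** *Consider the Gaussian kernel and fix $n,d,H,W^O$. Initialize each trained matrix independently with i.i.d. centered Gaussian entries of any fixed positive variance. Draw the $N$ label vectors i.i.d., independently of the weights, from a law under which the hypothesis of Theorem 1 has positive probability. There is $c>0$ such that, for all $N$ and all $D\ge Nn$, with probability at least $1-e^{-cN}$ the total loss of gradient flow is at least $cN$ for all time.*

For small initialization, failure is the generic outcome on each individual sequence.

**Theorem 2.** *Consider the Gaussian kernel with $H=1$ and any $d\ge1$. Suppose $y$ takes exactly two values $y_+>0>y_-$, and $\sum_iy_i>0$. For almost every $\bar M$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, gradient flow from $\varepsilon\bar M$ enters $\mathcal T$. In particular $f(t)\to\max(y,0)$. The same conclusion holds for every label vector in a neighborhood of $y$.*

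Since $\mathcal T$ is open, GD with sufficiently small steps also enters it.

### 4.2 Softmax vs Gaussian kernel: the comparison is reversed

Let $\Delta$ be the smallest gap between two distinct entries of $y$.

**Theorem 3.** *Consider gradient flow for the Softmax kernel with $H=1$ and $d\ge2n$.*

1. *Suppose the $2n$ queries and keys are initially linearly independent. If $L<\Delta^2/4$ at some time, then $L(t)=O(1/t)$.*
2. *Suppose $y$ takes exactly two values. For almost every $\bar M$ and all sufficiently small $\varepsilon>0$, the flow from $\varepsilon\bar M$ has $L(t)\to0$.*

**Remark 3.** The threshold in part 1 involves neither the weights nor the conditioning of $S$, and it is sharp. For $n=2$, take orthonormal queries and keys, and let both values equal the mean label. This is a stationary point with $L=\Delta^2/4$.

No threshold depending only on $\Delta$ exists for the Gaussian kernel. For $y=(1-\delta,-\delta)$ we have $\Delta=1$, and trapped trajectories have limiting loss $\delta^2/2$.

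**Example.** Let $N=H=1$, $X=I_3$, $d\ge6$ and $y=(1,1,-1)$. From the same generic small initialization, Softmax attention converges to $(1,1,-1)$ and Gaussian attention converges to $(1,1,0)$. For long, nearly balanced $\pm1$ labels with nonzero sum, Gaussian attention retains almost half of its initial loss.

## 5 Conclusion and Future Work

Full rank, large dimensions and the absence of spurious local minima do not make Gaussian attention trainable from a generic initialization. Its advantage over Softmax can reverse once all the weights move.

Our results assume orthonormal tokens and a model without biases or skip connections, and we do not estimate $c$ or $\varepsilon_0$. We leave open whether Theorem 2 holds for all labels, whether $H\ge n$ heads remove all traps, and whether Softmax converges from almost every initialization.

## A Appendix

### A.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\bar y,\bar k,\bar v$ for means over the $n$ tokens.

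For the Gaussian kernel, fix a head and drop its index. Primes on $R,F,g$ refer to another head. Put $g_{ij}=v_jS_{ij}$ and $g_i=\sum_jg_{ij}$. Then (1) reads

$$\dot q_i=-r_i\sum_jg_{ij}(q_i-k_j),\qquad \dot k_j=\sum_ir_ig_{ij}(q_i-k_j),\qquad \dot v_j=\alpha\sum_ir_iS_{ij}. \tag{2}$$

Let $I_\pm$ index the positive and negative labels, and let $m=|I_-|$. The index $l$ always ranges over $I_-$, and we fix one $l_0\in I_-$. Split $I_+$ into $H$ nonempty parts, one per head. Let $P$ be the part of the current head and $p=|P|$. Define

$$u_i=q_i-\bar k,\quad e_i=\frac{u_i}{|u_i|},\quad e=e_{l_0},\quad \delta_i=e_i-e,\quad \kappa_j=k_j-\bar k,\quad \chi_j=\frac{v_j}{\bar v}-1,$$

$$U=\sqrt{2\log\bar v},\quad R=\frac1m\sum_l|u_l|,\quad s_l=|u_l|-R,\quad a_l=-r_lg_l,\quad F=\frac{\sum_la_l|u_l|}{n+p}.$$

For $i\in P$ put $b_i=r_ig_i$ and $\beta_i=r_iy_iU/F-1$, and let $\|\beta\|^2=\sum_{i\in P}\beta_i^2/y_i^2$.

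Fix a large constant $U_0$. The open set $\mathcal T$ consists of the points at which, in every head, these quantities are defined, $U>U_0$, and:

- (T1) $\bar v<R<U^2\bar v^2$;
- (T2) $\|\beta\|<U^{-1}$;
- (T3) $|\chi|<U^{-2}$;
- (T4) $|\kappa|<U^{-4}$;
- (T5) $|(\delta_i)_{i\in P}|<U^{-6}$;
- (T6) $|\delta_l|<U^{-7}$ for all $l$;
- (T7) $|s|<1$;
- (T8) $R/(4n)<u_i\cdot e$ and $|u_i|<R$ for $i\in I_+\setminus P$;
- (T9) $R'-R<2$ for every other head.

Conditions (T8) and (T9) are vacuous when $H=1$.

### A.2 Lemma for Theorem 1

**Lemma 1.** *If $U_0$ is large enough, then $\mathcal T$ is forward invariant under (1). On $\mathcal T$,*

$$\dot R\asymp F=e^{-R^2/2+O(R)},\qquad |f-\max(y,0)|\le e^{-R^2/3}.$$

*A GD step with $\eta\le c/\log R$ from a point of $\mathcal T$ stays in $\mathcal T$ and increases $R$ by $\Theta(\eta F)$. The number $U_0$ and all constants depend only on $n$, $H$, the $\alpha_h$, and upper and lower bounds on the $|y_i|$.*

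### A.3 Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** We first show that $\mathcal T$ is nonempty. In every head, put all keys at $0$ and give all values the same large number $\bar v$. Fix a unit vector $e$ and let $R=\bar v^2$. Put the queries of $I_-$ at $Re$ and those of $I_+\setminus P$ at $Re/2$.

These choices determine $F$. They also determine the contributions of the other heads to $f_i$ for $i\in P$. All of these tend to $0$ as $\bar v\to\infty$. As $q_i$ moves along the open ray through $e$, the number $g_i$ takes every value in $(0,n\bar v)$. So we can place each $q_i$, $i\in P$, on that ray with $\beta_i=0$. Then (T1)–(T9) hold.

On $\mathcal T$ all values are positive, so all outputs are positive. This gives the bound on $L$. Integrating $\dot R=e^{-R^2/2+O(R)}$ gives $R\sim\sqrt{2\log t}$, and part 1 follows from Lemma 1.

While GD stays in $\mathcal T$ with admissible steps, $e^{R^2/4}$ increases by $O(1)$ per step. Thus $\log R_t\le C\log\log(t+3)$, and by induction the stepsizes in part 2 are admissible. If $R_t$ were bounded, then $F$ would be bounded below, contradicting $\sum_t\eta_t=\infty$. So $R_t\to\infty$ and the output converges. ∎

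**Proof of Corollary 1.** By orthonormality, the initial states of the $N$ sequences are i.i.d., with a positive density that does not depend on $N$ or $D$. Their limiting losses are therefore i.i.d. By Theorem 1, each exceeds some $\delta>0$ with some probability $\pi>0$. By Chernoff's bound, at least $\pi N/2$ of them do so with probability at least $1-e^{-\pi N/8}$. ∎

**Proof of Proposition 1.** Take a local minimum with $r\ne0$, and fix a head. Stationarity gives $S^\top r=0$, so $r$ has both signs.

If $v=0$, then $L$ does not depend on the queries and keys of this head. A small perturbation of them gives another local minimum with $S$ invertible, contradicting $S^\top r=0$.

If $v\ne0$, choose a unit vector $z$ orthogonal to all $q_i-k_j$, which is possible as $d\ge2n$. Translate by $tz$ the queries with $r_i>0$ and the keys with $v_j>0$. This multiplies $g_{ij}$ by $e^{-t^2/2}$ when exactly one of $q_i,k_j$ moves, and leaves it unchanged otherwise. All affected pairs have $r_ig_{ij}\le0$, and at least one inequality is strict. Hence $L$ changes by $-ct^2+O(t^4)$ with $c>0$, a contradiction. ∎

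### A.4 Lemmas for Theorem 2

Let $H=1$, and stack the queries and keys as the rows of $Z\in\mathbb R^{2n\times d}$.

**Lemma 2.** *Let $y$ be nonconstant with $\bar y>0$. There are $\lambda>0$ and $\xi\in\mathbb R^{2n}$ with the following properties. The key entries of $\xi$ are equal, and the $i$-th query entry exceeds them by a positive, strictly decreasing function of $y_i$. For almost every $\bar\theta$, the flow $\theta_\varepsilon$ from $\varepsilon\bar\theta$ satisfies*

$$\theta_\varepsilon\big(\lambda^{-1}\log(1/\varepsilon)+\tau\big)\to\theta^*(\tau)\qquad(\varepsilon\to0)$$

*for every $\tau$. Here, for some $z\ne0$, $\theta^*$ is the unique solution of (2) with*

$$Z=e^{\lambda\tau}\xi z^\top+O(e^{2\lambda\tau}),\qquad v=\tfrac{\bar y}{n}\mathbf 1+O(e^{2\lambda\tau})\qquad(\tau\to-\infty). \tag{3}$$

*For each such $\bar\theta$, the point $\theta^*(\tau)$ varies continuously under small changes of $y$.*

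**Lemma 3.** *For the two-valued labels of Theorem 2, $\theta^*$ enters $\mathcal T$.*

### A.5 Proof of Theorem 2

Choose $\tau$ with $\theta^*(\tau)\in\mathcal T$. Since $\mathcal T$ is open, Lemma 2 shows that $\theta_\varepsilon$ enters it for all small $\varepsilon$.

The conditions defining $\mathcal T$ are jointly open in $(\theta,y)$, and one $U_0$ serves for all nearby labels. By continuity, $\theta^*$ enters the trap for all nearby labels as well. This property does not depend on $\bar\theta$, because changing $z$ only shifts time and applies an orthogonal map of $\mathbb R^d$. ∎

### A.6 Lemma for Theorem 3

Let $y^\circ=y-\bar y\mathbf 1$. The best constant output has loss $L_*=\frac12|y^\circ|^2$.

**Lemma 4.** *Consider the Softmax kernel with $H=1$ and $y^\circ\ne0$. For almost every $\bar\theta$ there are $c>0$ and times $T_\varepsilon$ such that, for all small $\varepsilon$, the points $\theta_\varepsilon(T_\varepsilon)$ are uniformly bounded and have loss at most $L_*-c$. At these points, queries with equal labels differ by $O(\varepsilon)$.*

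### A.7 Proof of Theorem 3

**Part 1.** Let $Q,K\in\mathbb R^{n\times d}$ hold the queries and keys, and put $\Gamma_{ij}=r_iS_{ij}(v_j-f_i)$. Then

$$\dot Q=\Gamma K,\qquad \dot K=\Gamma^\top Q,\qquad \dot v=S^\top r. \tag{4}$$

So $Q^\top Q-K^\top K$ is constant. By linear independence it has $n$ positive eigenvalues. Since $Q^\top Q\succeq Q^\top Q-K^\top K$, the $n$-th singular value of $Q$ stays bounded below. Hence $|\dot K|\ge c|\Gamma|$ for all time.

Suppose $L\le L_0<\Delta^2/4$. If $y_i=y_j$, then $|r_i-r_j|=|f_i-f_j|$. Otherwise $|r_i-r_j|\le2\sqrt{L_0}$ and $|f_i-f_j|\ge\Delta-2\sqrt{L_0}>0$. At each time, piecewise linear interpolation therefore gives a function $\psi:\mathbb R\to\mathbb R$ with $\psi(f_i)=r_i$, whose supremum and Lipschitz constant are bounded uniformly in time. The rows of $S$ sum to one, so

$$2L=\sum_j\psi(v_j)(S^\top r)_j+\sum_{i,j}r_iS_{ij}\big(\psi(f_i)-\psi(v_j)\big)\le C(|\dot v|+|\Gamma|)\le C'|\nabla L|.$$

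Thus $\dot L\le-cL^2$, and $L=O(1/t)$.

**Part 2.** First consider a flow that starts with $L<L_*$ and with equal queries within each label class. The queries stay equal within classes, so $f$ and $r$ lie in the plane spanned by $\mathbf 1$ and $y$.

The output $f$ is bounded, and its distance from the constant vectors is at least $|y^\circ|-\sqrt{2L(0)}>0$. Hence

$$r=c_1\mathbf 1+c_2f=S(c_1\mathbf 1+c_2v),\qquad |c_1|+|c_2|\le C|r|.$$

Taking the inner product with $r$ gives $|r|\le C(1+|v|)|\dot v|$. Since $|v|^2=O(1+t)$, we get $\dot L\le-cL/(1+t)$. So $L\to0$ along this flow.

Now take $\bar\theta$ as in Lemma 4, with independent queries and keys. Suppose that, along some sequence $\varepsilon\to0$, the loss never falls below $\Delta^2/4$. A subsequence of the points $\theta_\varepsilon(T_\varepsilon)$ converges to a starting point of the kind just considered. Continuous dependence on a finite time interval gives a contradiction. Part 1 finishes the proof. ∎

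### A.8 Proof of Lemma 1

We work at a point of $\mathcal T$, and $o(1)$ refers to $U_0\to\infty$. By (T1), $R>e^{U^2/2}$, so $1/R$ is smaller than any fixed power of $1/U$. Put $\pi_{ij}=g_{ij}/g_i$, so that

$$\pi_{ij}\propto(1+\chi_j)\,e^{u_i\cdot\kappa_j-|\kappa_j|^2/2}. \tag{5}$$

**Step 1: sizes.** By (T1), (T3), (T4) and (T7), $\log g_l=-R^2/2-Rs_l+o(R)$ in every head. Hence $-r_l\asymp1$, and

$$\log(a_l|u_l|)=-\tfrac12R^2-Rs_l+o(R),\qquad \log F=-\tfrac12R^2-R\min_ls_l+o(R). \tag{6}$$

With (T2) and (T9), this gives the claimed bounds on $F$ and $f$. It also gives $F'=Fe^{O(R)}$.

For $i\in I_+\setminus P$, (T8) gives $g_i\le e^{-cR^2}$, and (T2) in the head that owns $i$ gives $|r_i|\le Fe^{O(R)}$. These indices therefore contribute $O(F/R)$ to each velocity in (2), and also to $v_j\dot v_j$.

For $i\in P$, the same bound applied to the other heads gives $g_i=y_i+O(e^{-cR^2})$. Taking logarithms gives $|u_i|^2=U^2+O(1+|u_i|U^{-4})$, so $|u_i|=U+O(1/U)$. By (5) and the definition of $\beta_i$,

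$$\pi_{ij}=\frac{1+\chi_j}{n}\big(1+O(U^{-3})\big),\qquad b_i|u_i|=F\big(1+\beta_i+O(U^{-2})\big)\qquad(i\in P). \tag{7}$$

Thus $b_i\asymp F/U$ and $a_l=O(F/R)$, and all velocities in this head are $O(F)$.

**Step 2: velocities.** Since $\sum_j\kappa_j=0$, (7) gives $\sum_j\pi_{ij}\kappa_j=O(U^{-6})$ for $i\in P$. Hence

$$\dot q_i=-b_i|u_i|e_i+O(FU^{-7})\quad(i\in P),\qquad \dot q_l=a_l|u_l|e_l+O(F/R).$$

Let $\omega=-\dot{\bar k}$, so that $\dot u_i=\dot q_i+\omega$. By (2), $\omega=\frac1n\sum_i\dot q_i$. Writing $\omega=\omega_\parallel e+\omega_\perp$ with $\omega_\perp\perp e$, we obtain

$$\omega_\parallel=F\Big(1-\frac1n\sum_{i\in P}\beta_i+O(U^{-2})\Big),\qquad \omega_\perp=-\frac Fn\sum_{i\in P}\delta_i+O(FU^{-7}). \tag{8}$$

It follows that

$$\frac{d|u_l|}{dt}=a_l|u_l|+F+O(F/U),\qquad \dot R=\Big(\frac{n+p+m}{m}+o(1)\Big)F. \tag{9}$$

The fraction in (9) lies in $[2,2n]$.

Next, $v_j\dot v_j=\alpha\sum_{i\in P}b_i\pi_{ij}+O(F/R)$. The factor $1+\chi_j$ in (7) cancels against $v_j=\bar v(1+\chi_j)$. Using (T1) for the last bound, we get

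$$\dot v_j=\dot{\bar v}\big(1+O(U^{-3})\big),\qquad \bar v\dot{\bar v}\asymp\frac FU,\qquad 0<\frac{\dot U}U=\frac{\dot{\bar v}}{\bar vU^2}=O\Big(\frac F{UR}\Big). \tag{10}$$

**Step 3: the constraints other than (T2).** For each such inequality, let $\Psi$ be its smaller side divided by its larger side. We show that

$$\Psi\ge0.9\quad\Longrightarrow\quad \frac d{dt}\log\Psi\le-FR^{-3}. \tag{11}$$

*(T1).* If $\bar v\ge0.9R$, then $\dot{\bar v}/\bar v=o(F/R)$ by (10). If $R\ge0.9U^2\bar v^2$, then $\dot{\bar v}/\bar v\ge cUF/R$. In both cases (11) follows from $\dot R/R\asymp F/R$.

*(T3).* By (10), $\dot\chi_j=(\dot{\bar v}/\bar v)(-\chi_j+O(U^{-3}))$. Hence $\frac d{dt}\log\Psi\le-\frac12\dot{\bar v}/\bar v\le-cF/(UR^2)$.

*(T4).* By (2),

$$\frac12\frac d{dt}|\kappa|^2=\sum_ir_ig_i\sum_j\pi_{ij}\big(u_i\cdot\kappa_j-|\kappa_j|^2\big).$$

Let $x=\max_je\cdot\kappa_j$. Since $\sum_j\kappa_j=0$, we have $x\ge0$ and $|e\cdot\kappa_j|\le nx$.

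For $i\in P$ we may replace $\pi_{ij}$ by $\pi_{ij}-1/n=O(U^{-2})$ in the linear term. So the $i$-th term is at most

$$CFU^{-2}(x+U^{-10})-cF|\kappa|^2/U.$$

For $l\in I_-$, (5) and the boundedness of $te^{-t}$ on $t\ge0$ give

$$\sum_j\pi_{lj}\,u_l\cdot\kappa_j\ge\max_ju_l\cdot\kappa_j-C\ge|u_l|(x-U^{-11})-C.$$

These terms therefore total at most $-(n+p)Fx+O(FU^{-11})$. The net coefficient of $x$ is negative, so

$$\tfrac12\tfrac d{dt}|\kappa|^2\le-cF|\kappa|^2/U+O(FU^{-11}).$$

For $|\kappa|\ge0.9U^{-4}$, this and (10) give $\frac d{dt}\log\Psi\le-c'F/U$.

*(T6).* For $i\in P\cup I_-$, the projection of $\omega$ orthogonal to $e_i$ is $\omega_\perp-\omega_\parallel\delta_i+O(FU^{-12})$. Since $|u_l|=R+O(1)$,

$$\dot e_l=R^{-1}\big(\omega_\perp-\omega_\parallel\delta_l+O(FU^{-12})\big). \tag{12}$$

Subtracting the case $l=l_0$ gives $\dot\delta_l=R^{-1}(-\omega_\parallel\delta_l+O(FU^{-12}))$. With (10), $\frac d{dt}\log\Psi\le-F/(2R)$.

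*(T5).* For $i\in P$, the same projection, together with (8) and (12), gives

$$\dot\delta_i=-\frac FU\Big(\delta_i+\frac1n\sum_{i'\in P}\delta_{i'}+O(U^{-7})\Big).$$

Since $I+\mathbf 1\mathbf 1^\top/n\succeq I$, we get $\frac d{dt}\log\Psi\le-F/(2U)$.

*(T7).* By (9) and $\sum_ls_l=0$,

$$\tfrac12\tfrac d{dt}|s|^2=\sum_ls_la_l|u_l|+O(F/U).$$

If $|s|\ge0.9$, then $\min_ls_l\le-c$. By (6), the indices with $s_l>-c/2$ carry an $o(1)$ fraction of $\sum_la_l|u_l|$. So the right side is at most $-c'F$.

*(T8).* Here $\dot u_i=Fe+o(F)$, and $u_i\cdot\dot e=o(F)$ by (12). Thus $u_i\cdot e$ grows at rate $(1+o(1))F$, and $|u_i|$ grows at rate at most $(1+o(1))F$. By (9), the logarithmic derivatives of the two ratios are at most $(2n-3.6n+o(1))F/R$ and $(1/0.9-2+o(1))F/R$.

*(T9).* If $R'\ge R+1.8$, then (6) gives $F'/F\le e^{-0.8R+o(R)}$. Hence $\dot R'-\dot R\le-cF$.

This proves (11).

**Step 4: the constraint (T2).** For $i\in P$, (7) and (10) give

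$$\frac{\dot g_i}{g_i}=\sum_j\pi_{ij}\Big(\frac{\dot v_j}{v_j}-(u_i-\kappa_j)\cdot(\dot q_i-\dot k_j)\Big)=-u_i\cdot\dot u_i+O(F/U).$$

Each other head contributes $|\dot g_i'|\le CRg_i'F'=O(F/R)$ to $\dot f_i$. By (7) and (8),

$$\dot r_i=-y_iUF\Big(\beta_i+\frac1n\sum_{i'\in P}\beta_{i'}\Big)+O(F/U).$$

Let $F_{\max}$ be the largest $F$ among the heads. Then $\frac d{dt}\log(U/F)=O(RF_{\max})=o(1)$, so

$$\dot\beta=-U^2A\beta+O(1),\qquad A=\operatorname{diag}(y_i^2)\,(I+\mathbf 1\mathbf 1^\top/n). \tag{13}$$

The matrix $A$ is self-adjoint and positive definite for the inner product of $\|\cdot\|$. Hence $U\|\beta\|$ decreases whenever it is at least $0.9$.

Along the flow, each ratio is therefore bounded by the larger of $0.9$ and its initial value. Also $U$ increases, and the lower bounds on $|u_i|$ and $F$ keep all quantities defined. So $\mathcal T$ is forward invariant.

**Step 5: GD.** A step has length $O(\eta F_{\max})$, and $F_{\max}^2\le Fe^{-R^2/4}$. Along the step, each $\Psi$ from Step 3 has Lipschitz constant $R^{O(1)}$. Where $\Psi\ge0.8$, its second derivatives are also $R^{O(1)}$.

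A ratio below $0.9$ therefore stays below $1$. A ratio of at least $0.9$ decreases, by (11) and Taylor's theorem. In the same way $R$ increases by $\Theta(\eta F)$, and $U$ increases because $\dot{\bar v}>0$.

The second derivatives of $\beta$ are $R^{O(1)}/F$. So (13) gives $\beta^{\rm new}=(I-\eta U^2A)\beta+O(\eta)$. Since $U^2<2\log R$, the stepsize bound makes $\eta U^2$ small, and

$$\|\beta^{\rm new}\|\le(1-c\eta U^2)U^{-1}+C\eta\le U^{-1}-c\eta U/2.$$

The threshold $U^{-1}$ changes by only $O(\eta F)$, so (T2) is preserved. ∎

### A.9 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The first two equations of (2) read $\dot Z=\Omega Z$, where $\Omega$ is the symmetric matrix with

$$x^\top\Omega x=-\sum_{i,j}r_ig_{ij}(x_i-x_{n+j})^2.$$

The solution from the origin is $Z=0$, $v^0(t)=\frac{\bar y}n(1-e^{-n^2t})\mathbf 1$. Its matrix $\Omega^0(t)$ converges exponentially to a matrix $\Omega^*$ with weights $r_ig_{ij}=b_i^*/n$. Here $b_i^*=\bar y(y_i-\bar y)$, so $\sum_ib_i^*=0$.

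*Step 1: the top eigenvector.* Consider an eigenvalue $\lambda>\max_i(-b_i^*)>0$ of $\Omega^*$. The eigenvector equations force all key entries to have one nonzero value, which we scale to $-1$. They then force the query entries to be $-b_i^*/(\lambda+b_i^*)$. The remaining equation is

$$n\lambda=\sum_i\frac{(b_i^*)^2}{\lambda+b_i^*}.$$

On the stated range the right side decreases from $\infty$ to $0$, so there is exactly one root. It is the largest eigenvalue, and it is simple. The $i$-th query entry exceeds the key entries by $\lambda/(\lambda+b_i^*)$, as claimed. Let $\xi$ be this eigenvector scaled to unit length.

*Step 2: the linear flow.* Let $\Phi(t,s)$ be the propagator of $\Omega^0(t)-\lambda I$. We have $\Omega^*-\lambda I\preceq0$, and $\Omega^0-\Omega^*$ is integrable. So $\Phi(t,s)$ is uniformly bounded for $t\ge s\ge0$.

By Duhamel's formula, $\Phi(\infty,s)$ exists, has range in $\mathbb R\xi$, and tends to $\xi\xi^\top$ as $s\to\infty$. Since $\Phi(s,0)$ is invertible, $\Phi(\infty,0)=\xi\tilde\xi^\top$ with $\tilde\xi\ne0$. Let $\bar Z$ be the query–key part of $\bar\theta$ and put $z=\bar Z^\top\tilde\xi$. Then $z\ne0$ for almost every $\bar\theta$.

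*Step 3: the nonlinear flow.* While $\theta_\varepsilon$ is bounded, $S=\mathbf 1\mathbf 1^\top+O(|Z|^2)$. Therefore

$$|v-v^0|\le C\varepsilon+C\int_0^t|Z|^2,\qquad |\Omega-\Omega^0|\le C\big(|v-v^0|+|Z|^2\big).$$

Put $\rho=\varepsilon e^{\lambda t}$ and $Y=Z/\rho$. Then

$$Y(t)=\Phi(t,0)\bar Z+\int_0^t\Phi(t,s)(\Omega-\Omega^0)Y\,ds.$$

As long as $|Y|\le1+\sup_t|\Phi(t,0)\bar Z|$, the integral is $O(\varepsilon t+\rho^2)$. For small $\varepsilon$ this bound on $Y$ therefore persists until $\rho$ reaches a small constant. Up to that time,

$$Z=\rho\big(\Phi(t,0)\bar Z+O(\varepsilon t+\rho^2)\big),\qquad v=v^0+O(\varepsilon+\rho^2).$$

By Arzelà–Ascoli, every sequence of time-shifted flows has a subsequence converging to a solution that satisfies (3).

*Step 4: uniqueness and continuity.* At $(0,\frac{\bar y}n\mathbf 1)$ the Hessian of $-L$ is block diagonal, with blocks $\Omega^*\otimes I_d$ and $-n\mathbf 1\mathbf 1^\top$. So its largest eigenvalue is at most $3\lambda/2$ nearby. For very negative $\tau$, two solutions satisfying (3) thus differ at time $\tau$ by at most $Ce^{3\lambda(\tau-s)/2}e^{2\lambda s}$ for every $s<\tau$. Letting $s\to-\infty$ proves uniqueness, and hence convergence.

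Finally, $\lambda,\xi,\tilde\xi$ are continuous in $y$, and the constants above are locally uniform. As $y'\to y$, every subsequential limit of the corresponding solutions satisfies (3) for $y$. Uniqueness gives continuity. ∎

**Proof of Lemma 3.** Both (2) and (3) are invariant under permuting the key–value pairs, permuting queries with equal labels, and applying orthogonal maps that fix $z$. By uniqueness, so is $\theta^*$.

Thus all keys coincide and all values equal one number $v$. The two classes of queries lie at signed distances $u$ (positive labels) and $R$ (negative labels) from the keys, along $z$. Their outputs are $f_+=nve^{-u^2/2}$ and $f_-=nve^{-R^2/2}$. Put

$$r=y_+-f_+,\qquad b=rf_+,\qquad a=(f_--y_-)f_-,\qquad F=\frac{maR}{n+p}.$$

Here $p+m=n$, and (2) becomes

$$n\dot u=(n+p)(F-bu),\qquad n\dot R=(n+m)aR-pbu,\qquad nv\dot v=pb-ma. \tag{14}$$

Let $\gamma=p/(n+p)$, $\ell=R-\gamma u$ and $E=\frac12v^2+\gamma\log u$. The term $b$ cancels from both derivatives:

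$$\dot\ell=\frac{2n}mF,\qquad \dot E=\frac Fn\Big(\frac pu-\frac{n+p}R\Big). \tag{15}$$

*Step 1: $R\to\infty$.* By (3), $L\le L_*<\frac12|y|^2$ throughout, so $|f|\asymp1$. In particular $v$ stays positive, and $a>0$.

By Lemma 2, $0<u<R$ at early times. While this holds, $\ell$ is positive and increasing, so $R$ stays away from $0$. At $u=0$ we would have $\dot u>0$. At $u=R$ we would have $\dot R-\dot u=(y_+-y_-)f_+u>0$. So $0<u<R$ persists.

Consequently $\ell\asymp R$, $f_+\asymp1$ and $u^2=2\log v+O(1)$. If $\ell$ were bounded, then $F$ would be bounded below, contradicting (15). So $\ell\to\infty$.

*Step 2: (T1).* When $E$ is large we have $u\ge1$, and then $dE/d\ell\le C$ by (15). Hence $E\le C\ell$, which gives $v^2\le C\ell$ and $u\le C\sqrt{\log\ell}$. Now (15) gives $dE/d\ell\ge c/\sqrt{\log\ell}$ for large $\ell$. Therefore

$$cR/\sqrt{\log R}\le v^2\le CR.$$

So $U^2\sim\log R$, and eventually $U>U_0$ and (T1) holds.

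*Step 3: (T2).* From (14), $\dot r=-\Lambda(r-\hat r)$, where

$$\Lambda=\frac{f_+^2}n\Big((n+p)u^2+\frac p{v^2}\Big)\asymp U^2,\qquad \hat r=\frac{(n+p)uF+ma/v^2}{f_+\big((n+p)u^2+p/v^2\big)}=\frac F{f_+U}\big(1+O(U^{-2})\big).$$

We use twice the following fact: if $\dot x=-\Lambda\big((1+o(1))x+o(1)\big)$ as $t\to\infty$, with $\Lambda\ge c$, then $x\to0$.

Since $\dot R/R\to0$ and $R^2\hat r\to0$, the fact applies to $x=R^2r$. So $r=o(R^{-2})$. By (14), $\dot R$ and $\dot v$ are then $O(U/R^2)$. Hence $\dot U\to0$ and $\frac d{dt}\log F\to0$. For $\beta=ry_+U/F-1$ this gives

$$\dot\beta=-\Lambda\big(\beta+O(U^{-2})\big)+o(1)(1+\beta).$$

The fact now applies to $x=U\beta$, so (T2) eventually holds. The remaining conditions hold because $\chi$, $\kappa$, $\delta$ and $s$ vanish. ∎

### A.10 Proof of Lemma 4

Since $\Gamma\mathbf 1=0$, the mean key is constant in (4) and affects nothing else. So we may center the keys. Write $v=\bar v\mathbf 1+w$, $\nu=\bar y-\bar v$ and $\zeta=(Q,K,w)$.

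Expanding Softmax gives $f=\bar v\mathbf 1+\frac1nQK^\top w+O(|\zeta|^5)$. Put $G(\zeta)=\frac1n\,y^\circ\cdot QK^\top w$. For bounded $\nu$ and small $\zeta$,

$$\dot\nu=-\nu+O(|\zeta|^3),\qquad \dot\zeta=\nabla G+O(|\nu||\zeta|^2+|\zeta|^4),\qquad L=L_*-G+O(\nu^2+|\zeta|^5). \tag{16}$$

**Step 1: the flow $z'=\nabla G(z)$ reaches $G>0$ from almost every point.** We use two standard results. A bounded trajectory of an analytic gradient flow converges (Łojasiewicz, 1984). The starting points whose trajectories converge to an equilibrium with an unstable eigenvalue form a null set. The latter is the center-stable manifold theorem (Shub, 1987), applied to the time-one map with the covering argument of Panageas and Piliouras (2017).

The function $G$ depends on $Q$ only through $a=Q^\top y^\circ/|y^\circ|$. In the variables $(a,K,w)$, the flow is gradient ascent on a positive multiple of $w^\top Ka$.

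Suppose $G\le0$ along a trajectory. Then $(|z|^2)'=6G\le0$, so the trajectory converges. Since $|w|^2-|a|^2$ is conserved, the limit of $(a,K,w)$ is nonzero for almost every starting point. At a nonzero point, the Hessian of this trilinear form is nonzero and has trace zero, so it has a positive eigenvalue. Such trajectories therefore start in a null set.

**Step 2: the initial phase.** Take a starting point and a time $\tau_0>0$ with $G(z(\tau_0))>0$. By (16), the rescaled path $\zeta(\tau/\varepsilon)/\varepsilon$ solves $z'=\nabla G(z)+O(e^{-\tau/\varepsilon}+\varepsilon^2)$ while it is bounded. Grönwall's inequality shows that, at time $\tau_0/\varepsilon$,

$$|\zeta|\asymp\varepsilon,\qquad G\ge2c_0|\zeta|^3,\qquad |\nu|=O(\varepsilon^3),$$

with $c_0>0$ independent of $\varepsilon$.

**Step 3: leaving the saddle.** Fix a small $\rho>0$. While $G\ge c_0|\zeta|^3$, $|\nu|\le|\zeta|^2$ and $|\zeta|\le\rho$, (16) and Euler's identity $\zeta\cdot\nabla G=3G$ give

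$$\frac{d|\zeta|}{dt}\ge c_0|\zeta|^2,\qquad \frac d{dt}\frac G{|\zeta|^3}=\frac{|\nabla G|^2-9G^2/|\zeta|^2}{|\zeta|^3}+O(|\zeta|^3)\ge-C|\zeta|^3.$$

Thus $\int|\zeta|^3dt\le\rho^2/(2c_0)$, so for small $\rho$ the lower bound on $G$ cannot fail. The bound on $\nu$ cannot fail either, because $|\nu|$ decreases when it equals $|\zeta|^2$.

So $|\zeta|$ reaches $\rho$ at a finite time $T_\varepsilon$. There $L\le L_*-c_0\rho^3+C\rho^4\le L_*-c$.

Finally, two queries with the same label $y_i$ solve the same equation $\dot q=(y_i-f_t(q))\nabla f_t(q)$, where $f_t(q)$ is the output at the query $q$. Since $\nabla f_t=O(|\zeta|^2)$ and $\nabla^2f_t=O(|\zeta|^3)$, this vector field has Lipschitz constant $O(|\zeta|^3)$. The integral $\int_0^{T_\varepsilon}|\zeta|^3dt$ is bounded uniformly in $\varepsilon$, so the two queries remain $O(\varepsilon)$ apart. ∎
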